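# Wide Two-Layer Networks Catastrophically Overfit by Learning from Their Own Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training with the fast gradient sign method (FGSM) can fail abruptly. After a long period of normal progress, robust accuracy falls to zero while accuracy against FGSM becomes nearly perfect. This phenomenon, catastrophic overfitting, has several empirical explanations, but to our knowledge it has not been derived from the training dynamics of a network. In this study, we prove that it occurs. We consider two-layer ReLU networks of polynomial width, trained with the logistic loss and a constant step size on an explicit distribution of dimension $d+1$. The network has optimal robust accuracy for $\Theta(d)$ steps. Within a further number of steps that is *independent of $d$*, its robust accuracy becomes zero and its FGSM accuracy becomes one, while its clean accuracy is unchanged. The cause is a switch in the perturbations, which begin to amplify an almost invisible class feature. The network then learns to read the label from them.

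## 1 Introduction

Adversarial training [14] is the standard defense against adversarial examples, and its cheapest form uses one signed gradient step, FGSM [6]. Wong et al. [19] found that this form can lose all of its robustness within a short part of training. Catastrophic overfitting raises three questions. Why does training first succeed for a long time? Why is the failure so fast? Why does the training attack become harmless at the same moment?

One proposed explanation is that single-step perturbations carry label information, which the network learns to recognize [12, 8]. Experiments support this explanation, and they show that the phenomenon depends on the features in the data [15]. However, the theoretical statements available so far concern the initialization or the form of robust classifiers, or they are informal. We know of no theorem that follows a training run through the robust phase and the collapse, for any network or distribution.

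In this study, we give such a theorem. We start from an idea of Kumano, Kera, and Yamasaki [11]. In a wide network, a gradient-based perturbation is a weighted sum of training samples, so it contains class features that a second network can learn. We apply this idea when the two networks are the same and the perturbations are recomputed at every step. Two components of the input gradient then compete for its sign. Training slowly removes the one that is independent of the label. When the other takes over, FGSM amplifies a faint class feature to the full perturbation budget.

We obtain the following results.

- We determine the FGSM perturbations before and after a deterministic step $\tau=\Theta(d)$. They switch from noise to a class-specific pattern.
- We prove catastrophic overfitting for every budget $\epsilon\in(0,1/4]$. For ReLU, robust accuracy falls from its optimal value to zero in $O(1)$ steps. The result extends to Leaky-ReLU, and for slopes near one we also prove that projected gradient descent (PGD) detects the collapse.
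- We show that the single-step attack is responsible. In the same setting, standard training stays optimally robust long after $\tau$, and training against worst-case perturbations satisfies a robust error bound.

## 2 Background and Related Work

### 2.1 Catastrophic Overfitting and Label Leaking

Kurakin et al. [12] observed that an FGSM-trained network can be more accurate on FGSM examples than on clean ones, and called this label leaking. Tramèr et al. [17] connected single-step training to gradient masking. After the abrupt failure was identified [19], it was related to the loss of local linearity [1] and to distorted decision boundaries [10].

Two empirical studies are closest to ours. He et al. [8] proposed that a network embeds label information in its own perturbations and then fits that information. This *self-fitting* hypothesis is theirs, and we prove a version of it. Ortiz-Jimenez et al. [15] induced catastrophic overfitting by adding class-dependent sign patterns to images. Our distribution also contains such patterns. Theirs are linearly separable and have amplitude close to $\epsilon$, whereas ours have a random global sign and vanishing amplitude. More recent studies interpret the phenomenon as a backdoor [20] or as a drift of the weights [16].

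### 2.2 Theoretical Framework: Perturbation Learning in Wide Networks

Ilyas et al. [9] showed experimentally that classifiers can generalize from adversarial perturbations. Kumano et al. [11] justified this for wide two-layer networks through lazy training [13, 2], in which few hidden neurons change their activation. In their analysis, a trained network generates the perturbations once, and an independent network learns from them. We use their representation of predictions and perturbations as weighted sums. The new part is the feedback between the two.

Lazy training has also been used to prove convergence of adversarial training [5] and to study the gradual loss of robustness known as robust overfitting [4]. Neither analysis gives a collapse of robustness under a single-step attack.

**Table 1.** Comparison with existing work on catastrophic overfitting.

| Work | Evidence for the collapse | Theoretical statements |
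|---|---|---|
| [1] | Experiments | Perturbation norm; gradient alignment at initialization |
| [15] | Experiments with injected features | Features needed for robust classification |
| [8] | Experiments | Self-fitting hypothesis |
| [16] | Experiments | Informal propositions on weight drift |
| Ours | **Proof** | **Robust phase, onset, duration, and final state** |

## 3 Theoretical Results

**Notation.** We fix $p\in(0,1/4]$, $\epsilon\in(0,1/4]$, and $\eta\in(0,1]$. Positive constants $c,C$ and the constants in $O,\Omega,\Theta$ depend only on these three numbers. The dimension $d$ is a sufficiently large multiple of four. Signs are taken coordinatewise, with $\operatorname{sgn}0=0$. Let $\beta_0:=d^{-3/5}$.

### 3.1 Problem Setup

**Data.** An input $x=(z,u)\in\mathbb R\times\mathbb R^d$ has one robust pixel $z$, as in [18], and $d$ background pixels $u$. Group the background pixels into consecutive pairs. Fix two orthogonal *textures* $v_+,v_-\in\{\pm1\}^d$ that are constant on each pair.

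Draw independent uniform signs $y,s,s_1,\dots,s_{d/2}$ and define the *noise* $n:=(s_1,-s_1,\dots,s_{d/2},-s_{d/2})$. Independently draw $\sigma\in\{\pm1\}$ with probabilities $\pi_+:=1-p$ and $\pi_-:=p$. The distribution $\mathcal D$ has label $y$ and input
$$
z=\sigma y,\qquad u=\beta s\,v_y+\tfrac12 n,\qquad \beta\in[\beta_0,2\beta_0].
$$

**Network.** Let $\tilde x:=(1,x/\sqrt d)$ and $\phi(a):=\max(\gamma a,a)$, where $0\le\gamma\le1-d^{-1/3}$. Put $\kappa:=(1-\gamma)^2$, so that $\kappa=1$ for ReLU. The network is
$$
f(x):=\frac1{\sqrt m}\sum_{i=1}^m\alpha_i\,\phi(\langle w_i,\tilde x\rangle).
$$

**Adversarial perturbations.** Let $\ell(a):=\ln(1+e^a)$, and let $f_t$ be the network after $t$ steps. The FGSM perturbation is
$$
r_t(x,y):=\epsilon\operatorname{sgn}\nabla_x\ell(-yf_t(x))=-\epsilon\operatorname{sgn}(y\nabla f_t(x)).
$$

**Accuracy.** The clean, FGSM, and robust accuracies are the probabilities under $\mathcal D$ of the respective events
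$$
yf_t(x)>0,\qquad yf_t(x+r_t(x,y))>0,\qquad \min_{\|r\|_\infty\le\epsilon}yf_t(x+r)>0 .
$$
An adversary can erase the texture, after which only $z$ is informative. Hence no classifier has robust accuracy above $1-p$.

> **Setting 3.1 (FGSM training).** Initialize $w_i\sim\mathcal N(0,I)$ independently and $\alpha_i=0$. For $t=0,\dots,T-1$, where $T:=d^2$, take a batch of $b$ samples and replace each input by $x^{\rm adv}:=x+r_t(x,y)$. Update both layers by one gradient step of size $\eta$ on the batch average of $\ell(-yf(x^{\rm adv}))$. Each batch is i.i.d. from $\mathcal D$ and independent of the initialization.

Batches may overlap. Thus the setting covers both one-pass SGD and full-batch descent on a fixed training set.

### 3.2 Main Results

> **Assumption 3.2 (Wide network and large batch).** $m,b\ge d^{200}$.

We have not optimized the exponent. We first describe the perturbations.

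> **Theorem 3.3 (Direction of the FGSM perturbation).** Under Assumption 3.2, the following holds for all $\beta\in[\beta_0,2\beta_0]$ outside a set of relative measure $O(d^{-1/10})$. There is a deterministic $\tau=\Theta(d)$ such that, with probability at least $1-1/d$, every $(x,y)$ in the support of $\mathcal D$ satisfies
> $$
> r_t(x,y)=\begin{cases}\epsilon\,(-y,\ \sigma n)&(1\le t<\tau),\\ \epsilon\,(-y,\ -s\,v_y)&(\tau<t\le T).\end{cases}
> $$

Before $\tau$, the background part of the perturbation is independent of the label. After $\tau$, FGSM moves against the texture, but it overshoots because $\epsilon\gg\beta$. The adversarial example then contains the texture of its own class with amplitude $\epsilon-\beta$. Next, we state what the network learns from these examples.

> **Theorem 3.4 (Catastrophic overfitting).** There is a constant $C_0$ such that, for the same $\beta$ and $\tau$, the following hold with probability at least $1-1/d$.
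>
> (a) For $1\le t\le\tau$, the clean, FGSM, and robust accuracies all equal $1-p$. Every sample with $\sigma=+1$ has robust margin $\Omega(t/d)$.
>
> (b) For $\tau+C_0/\kappa\le t\le T$, the clean accuracy is $1-p$, the FGSM accuracy is $1$, and the robust accuracy is $0$. Moreover, any two samples $(x,y)$ and $(x',y')$ in the support satisfy
> $$
> y'f_t\big(x+r_t(x',y')\big)\ge1. \tag{1}
> $$

**Temporal perspective.** For ReLU, a robust margin of constant size is built in $\Theta(d)$ steps and lost in $O(1)$ steps. The step size and the budget are constant throughout.

**Feature perspective.** By (1), the perturbation determines the prediction regardless of the image that carries it. The perturbation of any sample from the other class is therefore a successful attack, at the cost of one gradient evaluation.

In experiments, robust accuracy is usually estimated by PGD [14]. We consider sign-gradient PGD with step size at least $\epsilon/4$, at least one iteration, and a fixed number $R$ of independent uniform starts in the $\epsilon$-box. The attack succeeds if some iterate is misclassified. By Theorem 3.4(a), the accuracy against it is $1-p$ for $1\le t\le\tau$.

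> **Theorem 3.5 (PGD accuracy).** Suppose in addition that $\gamma\ge1-d^{-3/10}$. For each $t\in[\tau+C_0/\kappa,T]$, the expected accuracy against PGD is at most $2^{-R}+o(1)$.

Here the collapse takes $O(d^{2/3})=o(\tau)$ steps. Finally, we change only the training perturbations.

> **Theorem 3.6 (Other training perturbations).** Under Assumption 3.2, for every $\beta\in[\beta_0,2\beta_0]$, each of the following holds with probability at least $1-1/d$.
>
> (a) If the network is trained without perturbations, its robust accuracy is $1-p$ for all $1\le t\le d^{11/10}$.
>
> (b) If it is trained with loss-maximizing perturbations and fresh batches, its robust error averaged over $t<T$ is at most $(L^*+2\eta)/\ln2+o(1)$, where
> $$L^*:=\min_{a\ge0}\big[(1-p)\ell(-(1-\epsilon)a)+p\,\ell((1+\epsilon)a)\big].$$

For $p=\eta=0.01$ and $\epsilon=8/255$, part (b) gives an average robust accuracy above $0.88$. The corresponding average for FGSM training is $O(1/d)$. Part (b) uses a standard regret argument, as in [5], and is included for comparison.

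### 3.3 Sketch of Proof

We describe the case of ReLU with infinite width and batch size. Complete proofs are in Appendices A and B.

**Two gradient components.** The input gradient is a weighted sum of past training inputs and the input itself. By symmetry, the background part of $y\nabla f_t$ at a clean sample is
$$
\tfrac1d\,(Z\,s\,v_y-\sigma G\,n)
$$
for two scalars $Z$ and $G$. Since $v_y$ and $n$ are sign vectors, the larger coefficient determines the whole background perturbation.

**Robust phase.** Initially $G$ dominates. FGSM then increases the noise on samples with $\sigma=+1$ and decreases it on samples with $\sigma=-1$. The logistic loss gradually shifts weight to the second group, which drives $G$ back to zero in $\Theta(d)$ steps. An inequality for the kernel shows that the slope in $z$ is still positive at that time, throughout the perturbation box.

**Collapse.** A step on textures of amplitude $A$ adds $\Theta(\beta A^2)$ to $Z$. In the robust phase, $A=\beta$, so $Z$ reaches only $\Theta(\beta^3d)=\Theta(d^{-4/5})$. Once $G$ falls below this level, $A$ becomes $\epsilon-\beta$. One step then raises $Z$ to order $\beta\gg d^{-4/5}$, so the switch persists. The texture occupies $d$ pixels, and it is now learned $\Theta(d)$ times faster than the robust pixel was.

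**Formal proof.** The sign function is discontinuous, so a near tie between $G$ and $Z$ could magnify finite-width errors. We show that $G$ crosses the threshold at speed $\Omega(1/d)$. For most $\beta$, every step then stays an inverse polynomial away from a tie, and polynomial width suffices.

### 3.4 Comparison with Prior Work and Limitations

**Results and tools.** The studies in Table 1 establish the collapse by observation. We derive the delay, the abrupt transition, and label leaking from the update rule, without assumptions on the trajectory. Since the hidden weights barely move in our proof, catastrophic overfitting does not require feature learning.

**Limitations.** Our theorems concern one explicit, symmetric family of distributions. They show that the phenomenon occurs and identify a sufficient mechanism, but they do not show that the same trigger acts on natural images. We use a zero initial readout, very large width and batches, and no random start during training. For plain ReLU, the collapse is proved for worst-case robust accuracy and for the attack in (1). We make no claim about randomly started PGD in that case. We report no experiments.

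## 4 Conclusion

We proved that FGSM training of a wide two-layer network can be optimally robust for a long time and then lose all robustness in a bounded number of steps. Training removes the gradient component that hides a faint class feature. FGSM then amplifies that feature, and the network learns the label from its own perturbations.

## References

[1] M. Andriushchenko and N. Flammarion. Understanding and improving fast adversarial training. NeurIPS, 2020.

[2] L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[3] Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[4] S. Fu and D. Wang. Theoretical analysis of robust overfitting for wide DNNs: An NTK approach. arXiv:2310.06112.

[5] R. Gao et al. Convergence of adversarial training in overparametrized neural networks. NeurIPS, 2019.

[6] I. Goodfellow, J. Shlens, and C. Szegedy. Explaining and harnessing adversarial examples. ICLR, 2015.

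[7] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[8] Z. He, T. Li, S. Chen, and X. Huang. Investigating catastrophic overfitting in fast adversarial training: A self-fitting perspective. arXiv:2302.11963.

[9] A. Ilyas et al. Adversarial examples are not bugs, they are features. NeurIPS, 2019.

[10] H. Kim, W. Lee, and J. Lee. Understanding catastrophic overfitting in single-step adversarial training. AAAI, 2021.

[11] S. Kumano, H. Kera, and T. Yamasaki. Wide two-layer networks can learn from adversarial perturbations. NeurIPS, 2024.

[12] A. Kurakin, I. Goodfellow, and S. Bengio. Adversarial machine learning at scale. ICLR, 2017.

[13] Y. Li and Y. Liang. Learning overparameterized neural networks via stochastic gradient descent on structured data. NeurIPS, 2018.

[14] A. Madry et al. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

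[15] G. Ortiz-Jimenez et al. Catastrophic overfitting can be induced with discriminative non-robust features. TMLR, 2023.

[16] C. Pan. Catastrophic overfitting is weight drift the training loss cannot see. arXiv:2611.06082.

[17] F. Tramèr et al. Ensemble adversarial training: Attacks and defenses. ICLR, 2018.

[18] D. Tsipras et al. Robustness may be at odds with accuracy. ICLR, 2019.

[19] E. Wong, L. Rice, and J. Z. Kolter. Fast is better than free: Revisiting adversarial training. ICLR, 2020.

[20] M. Zhao et al. Unveiling the backdoor mechanism hidden behind catastrophic overfitting in fast adversarial training. arXiv:2604.24350.

## Appendix A. Lemmas

All clean and perturbed inputs lie in $Q:=[-5/4,5/4]\times[-1,1]^d$, where $1\le\|\tilde x\|^2\le3$. For $x=(z,u)$, put $U_\pm:=\langle u,v_\pm\rangle/d$.

Let $K(x,x'):=\mathbb E_w[\phi(\langle w,\tilde x\rangle)\phi(\langle w,\tilde x'\rangle)]$ with $w\sim\mathcal N(0,I)$. Write $P=\|\tilde x\|^2\|\tilde x'\|^2$ and $I=\langle\tilde x,\tilde x'\rangle$. The arc-cosine formula [3] gives
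$$
K=\gamma I+\kappa F(P,I),\qquad F(P,I)=\frac{\sqrt{P-I^2}+I\big(\pi-\arccos(I/\sqrt P)\big)}{2\pi}.
$$
Its partial derivatives are
$$
F_I=\frac{\pi-\arccos(I/\sqrt P)}{2\pi},\quad F_P=\frac{\sqrt{P-I^2}}{4\pi P},\quad F_{II}=\frac1{2\pi\sqrt{P-I^2}},\quad F_{IP}=\frac{-I}{4\pi P\sqrt{P-I^2}}.
$$
Define
$$
\Phi(B,B'):=\gamma+\kappa F_I\big((1+B^2)(1+B'^2),1\big)\in[\tfrac14,1],\qquad
D(B'):=-\frac{\partial_B\Phi(\frac12,B')}{\kappa}=\frac2{5\pi\sqrt{1+5B'^2}}.
$$
The function $\Phi$ is the weight used in [11], evaluated at orthogonal inputs.

For $o=(q,A,B)$, let $\mathcal D_o$ be the law of the input $(yq,\ As\,v_y+Bn)$ with label $y$. Thus $\mathcal D=\sum_\sigma\pi_\sigma\mathcal D_{(\sigma,\beta,1/2)}$. We call $o$ *admissible* if $|q|\le5/4$, $0\le A\le1/4$, and $1/4\le B\le3/4$. Let
$$
H_o(x):=\mathbb E_{(x',y')\sim\mathcal D_o}[y'K(x',x)].
$$

> **Lemma A.1 (Representation of one update).** Let $o'=(q',A',B')$ be admissible and $x\in Q$. Put $N':=1+q'^2/d+A'^2+B'^2$, $P:=N'\|\tilde x\|^2$, and $h:=q'z/d$. Up to an error $O(e^{-cd})$ in value and gradient,
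> $$
> H_{o'}(x)=h(\gamma+\kappa\Gamma_0)+\kappa A'^2\big(U_+^2\Gamma_+-U_-^2\Gamma_-\big),\tag{A1}
> $$
> where the coefficients, defined in (A3), satisfy
> $$\Gamma_0=F_I(P,1)+O(1/d),\qquad \Gamma_\pm=\Theta(1),\qquad \Gamma_\pm=\tfrac14F_{II}(P,1)+O(1/d+U_\pm^2).$$
> In particular, if $A'\le2\beta_0$, then
> $$
> H_{o'}(x)=h\,\Phi(\|u\|/\sqrt d,B')+O\big(d^{-2}+A'^2(U_+^2+U_-^2)\big).\tag{A2}
> $$

*Proof.* Let $y,s,n$ be the random variables of $\mathcal D_{o'}$, and put $J:=1+B'\langle n,u\rangle/d$. Then $I=J+yh+sA'U_y$. We have $\mathbb EJ=1$ and $\operatorname{Var}J=O(1/d)$. By Hoeffding's inequality, $|J-1|\le1/100$ except with probability $2e^{-cd}$.

The quantity $I-(J-1)$ is the inner product of $\tilde x$ with a vector of squared norm at most $N'-B'^2$. This remains true if $h$ or $A'$ is multiplied by a number in $[-1,1]$. Since $N'\le2$,
$$
\sqrt P-|I-(J-1)|\ge\frac{B'^2}{2\sqrt{N'}}>\frac1{50}.
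$$
Outside the exceptional event, all relevant arguments of $F$ therefore lie in the compact set $\{1\le P\le6,\ |I|\le\sqrt P-1/100\}$. There, $F$ is smooth and $F_{II}\ge c$.

Replace $F$ by a fixed smooth, compactly supported function that agrees with it near this set. Since $F$ and its first derivatives are bounded, this changes $H_{o'}$ and its gradient by $O(e^{-cd})$.

Averaging over $y$ gives
$$
H_{o'}=\gamma h+\tfrac\kappa2\,\mathbb E\big[F(P,J+h+sA'U_+)-F(P,J-h+sA'U_-)\big].
$$
Taylor's formula and $\mathbb Es=0$ give (A1) with
$$
\Gamma_0:=\frac12\mathbb E\int_{-1}^1F_I(P,J+\theta h)\,d\theta,\qquad
\Gamma_\pm:=\frac12\mathbb E\int_0^1(1-\theta)F_{II}(P,J\pm h+\theta sA'U_\pm)\,d\theta.\tag{A3}
$$
The bounds on $F_{II}$ give $\Gamma_\pm=\Theta(1)$. The other two estimates follow by expanding at $I=1$, because $J-1$ and $s$ are centered. For (A2), note that $A'^2\le1/d$. ∎

We omit the exponentially small errors from now on, since there are only polynomially many steps and all thresholds are inverse polynomials.

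> **Lemma A.2 (Input gradient).** Let $f$ be a linear combination of functions $H_{o'}$ with admissible $o'$. The margin $M(q,A,B):=yf(yq,As\,v_y+Bn)$ does not depend on $y,s,n$. At $(\sigma,\beta,1/2)$, with $0\le\beta\le2\beta_0$, define $G:=-\sigma\kappa^{-1}\partial_BM$ and $Z:=\kappa^{-1}\partial_AM$. At the corresponding clean samples,
> $$
> y\nabla f=\Big(y\,\partial_qM,\ \frac\kappa d\,(Zs\,v_y-\sigma Gn)\Big).\tag{A4}
> $$
> For a single function $f=H_{o'}$,
> $$
> \partial_qM=\frac{q'}d(\gamma+\kappa\Gamma_0)+O(d^{-2}),\qquad G=-\frac{q'}dN'F_{IP}(P,1)+O(d^{-2}+\beta^2A'^2).\tag{A5}
> $$
> If $A'\le2\beta_0$, these equal $\frac{q'}d\Phi(\frac12,B')+O(d^{-2})$ and $\frac{q'}dD(B')+O(d^{-2})$, respectively. If $A'\ge\beta\ge\beta_0$, then, with $\Gamma_+$ evaluated at a sample of label $+1$,
> $$
> Z=-2\sigma\beta G+2\beta A'^2\Gamma_+\,(1+O(\beta)).\tag{A6}
> $$

*Proof.* For $f=H_{o'}$, (A1) and (A3) give, for either label,
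$$
M(q,A,B)=\frac{qq'}d(\gamma+\kappa\Gamma_0)+\kappa A^2A'^2\Gamma_+.\tag{A7}
$$
Here the coefficients are evaluated at $h=qq'/d$, $U_+=A$, $P=N'(1+q^2/d+A^2+B^2)$, and $J=1+BB'X$, where $X$ is the mean of $d/2$ independent uniform signs. This proves the first claim.

Consider the orthogonal maps of $u$ generated by the following operations:

- signed permutations of the $d/2$ pair-difference directions;
- the reflections along $v_+$ and $v_-$;
- negation on the orthogonal complement of all these directions.

They preserve $K$ and every $\mathcal D_{o'}$, hence they preserve $f$. The gradient $\nabla_uf$ is fixed by every such map that fixes $u$, so it lies in $\operatorname{span}(v_y,n)$. Its inner products with $s\,v_y$ and $n$ give (A4).

The coefficient $\Gamma_0$ is a function of $(P,BB',h)$, and $\Gamma_+$ is a function of $(P,BB',h,AA')$. Both have uniformly bounded derivatives of each fixed order. Since $\mathbb EX=0$ and $\mathbb EX^2=2/d$,
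$$
\partial_P\Gamma_0=F_{IP}(P,1)+O(1/d),\qquad \partial_{(BB')}\Gamma_0=O(1/d).
$$
At the clean point, $\partial_qP=O(1/d)$, $\partial_BP=N'$, and $\partial_AP=2\beta N'$. Differentiating (A7) gives (A5) and
$$
\partial_AM=2\beta\,\partial_BM+2\kappa\beta A'^2\Gamma_++\kappa\,O(\beta d^{-2}+\beta^2A'^2).
$$
If $A'\ge\beta\ge\beta_0$, then $d^{-2}\le\beta A'^2$, which proves (A6). ∎

Put $B_\sigma:=1/2+\sigma\epsilon$, and suppose that $\partial_qM>0$. By (A4), the samples with a given $\sigma$ obey the following rules.

- **Noise step.** If $G>|Z|$, the perturbation is $\epsilon(-y,\sigma n)$. The adversarial examples have law $\mathcal D_{(\sigma-\epsilon,\beta,B_\sigma)}$.
- **Texture step.** If $Z>|G|$, the perturbation is $\epsilon(-y,-s\,v_y)$. As $s$ is symmetric, the adversarial examples have law $\mathcal D_{(\sigma-\epsilon,\epsilon-\beta,1/2)}$.

In both cases, every coordinate of $\nabla_uf$ has absolute value at least $\kappa\big||G|-|Z|\big|/d$.

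The next inequality ensures that $G$ vanishes before the slope in $z$ does.

> **Lemma A.3 (Comparison of kernel ratios).** Let $\lambda:=D(B_+)/D(B_-)$ and $\lambda':=\lambda e^{0.6\epsilon}$. Then $\lambda>0.58$, and $\Phi(B,B_+)\ge\lambda'\Phi(B,B_-)$ for all $B\ge0$.

*Proof.* Since $B_\pm\in[1/4,3/4]$, we have $\lambda\ge\sqrt{21/61}>0.58$.

Let $\cos\theta=((1+B^2)(1+B'^2))^{-1/2}$, so that $\arctan B'\le\theta<\pi/2$. Then $0\le\partial_{B'}\theta=B'\cot\theta/(1+B'^2)\le1$. On $[1/4,3/4]$,
$$
-\partial_{B'}\ln\Phi\le\frac{\partial_{B'}\theta}{\pi-\theta}\le\frac2\pi<0.64,\qquad
-\partial_{B'}\ln D=\frac{5B'}{1+5B'^2}>0.95.
$$
Integrating the difference from $B_-$ to $B_+$ proves the claim. ∎

## Appendix B. Main Proof

We first analyze the *kernel trajectory*
$$
\hat f_0=0,\qquad \hat f_{t+1}=\hat f_t+\eta\,\mathbb E_{\mathcal D}\big[\ell'(-y\hat f_t(x^{\rm adv}))\,y\,K(x^{\rm adv},\cdot)\big],
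$$
where $x^{\rm adv}$ is the FGSM example for $\hat f_t$. Suppose that the examples with a given $\sigma$ have law $\mathcal D_o$. Their margin $\mu$ is constant by Lemma A.2. Their contribution to the update is thus $\omega H_o$, with weight $\omega=\eta\pi_\sigma/(1+e^\mu)$. The perturbation at $t=0$ is zero.

### B.1 Robust Phase

For $\beta\in[0,2\beta_0]$, define the trajectory that takes only noise steps:
$$
g_1^\beta=\frac\eta2\sum_\sigma\pi_\sigma H_{(\sigma,\beta,1/2)},\qquad
g_{t+1}^\beta=g_t^\beta+\sum_\sigma\omega_{\sigma,t}^\beta H_{(\sigma-\epsilon,\beta,B_\sigma)}.
$$
Here $\omega^\beta_{\sigma,t}=\eta\pi_\sigma/(1+e^{\mu^\beta_{\sigma,t}})$, and $\mu^\beta_{\sigma,t}$ is the margin of $g^\beta_t$ at $(\sigma-\epsilon,\beta,B_\sigma)$. Put
$$
a_0:=\frac{\eta(1-2p)}{2d},\qquad a^\beta_{\sigma,t}:=\frac{1-\sigma\epsilon}d\sum_{1\le k<t}\omega^\beta_{\sigma,k}.
$$
We drop the superscript on $a,\omega,\mu$ when $\beta=0$, and define
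$$
S_t(B):=a_0\Phi(B,\tfrac12)+a_{+,t}\Phi(B,B_+)-a_{-,t}\Phi(B,B_-),\qquad \rho_t:=\lambda a_{+,t}-a_{-,t}.
$$
Let $\Delta$ denote the forward difference in $t$.

> **Lemma B.1 (Trajectory without texture).** There are integers $t_2<t_3$, both $\Theta(d)$, such that:
>
> (a) $\omega_{-,t}\ge c$ and $S_t(B)\ge ct/d$ for $1\le t\le t_3$ and $B\ge0$;
>
> (b) $\rho_t\ge c(t-1)/d$ for $1\le t\le t_2$;
>
> (c) $\Delta\rho_t\le-c/d$ for $t_2\le t<t_3$, and $-C/d\le\rho_{t_3}<0$.

*Proof.* Let $t_3$ be the first time at which $\rho_t<0$, possibly infinite. Consider $1\le t<\min(t_3,d^{3/2})$. By (A2),
$$
\mu_{\sigma,t}=(\sigma-\epsilon)S_t(B_\sigma)+O(t/d^2),\qquad \Delta\mu_{\sigma,t}=(\sigma-\epsilon)\Delta S_t(B_\sigma)+O(d^{-2}).
$$
Lemma A.3 and $\rho_t\ge0$ give $S_t(B)\ge\frac14\big(a_0+(\lambda'-\lambda)a_{+,t}\big)>0$. Hence $\mu_{+,t}\ge-o(1)$, $\mu_{-,t}\le o(1)$, and $\omega_{-,t}\ge\eta p/3$. It follows that $a_{+,t}\ge a_{-,t}/\lambda\ge c(t-1)/d$. This proves (a) in the present range.

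Define the ratio $\iota_t:=\Delta a_{-,t}/\Delta a_{+,t}$. Then
$$
\ln\iota_t=\ln\frac{p(1+\epsilon)}{(1-p)(1-\epsilon)}+\ell(\mu_{+,t})-\ell(\mu_{-,t}),\qquad
\Delta\rho_t=\Big(\frac\lambda{\iota_t}-1\Big)\Delta a_{-,t}.
$$
Thus $c\le\iota_1\le5/9+o(1)<\lambda-0.02$ and $|\Delta\ln\iota_t|\le C/d$.

Put $\lambda'':=(\lambda+\lambda')/2$. Whenever $\iota_t\le\lambda''$, we have $\Delta a_{+,t}\ge\Delta a_{-,t}/\lambda''\ge c/d$, and so
$$
\Delta S_t(B)\ge\tfrac14(\lambda'-\lambda'')\Delta a_{+,t}\ge c/d.
$$
At such a step, $\mu_+$ increases by at least $c/d$ and $\mu_-$ decreases. As $\ell'(\mu_{+,t})\ge1/3$, we get $\Delta\ln\iota_t\ge c/d$. Therefore $\iota_t$ increases at rate $\Theta(1/d)$ until it passes $\lambda''$, and afterwards stays above $\lambda''-O(1/d)$.

Let $t_1$ be the first time at which $\iota_t>\lambda$. Until then, $\rho_t$ is nondecreasing, so $t_1<t_3$ and $t_1=\Theta(d)$. During the first $cd$ steps, $\iota_t\le\lambda-0.01$, so $\Delta\rho_t\ge c/d$. Hence $\rho_t\ge c(t-1)/d$ for $t\le t_1$.

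Since $|\Delta\rho_t|\le C/d$, there is a constant $c'>0$ such that $\rho_t\ge\rho_{t_1}/2$ for $t_1\le t\le t_2:=t_1+\lfloor c'd\rfloor$. This proves (b).

From $t_2$ on, $\iota_t\ge\lambda+c$, so $\Delta\rho_t\le-c/d$. As $\rho_{t_2}=O(1)$, we obtain $t_3=O(d)$ and (c). Part (a) extends to $t_3$ because one step changes $S_t$ and the margins by $O(1/d)$. ∎

### B.2 Switch and Collapse

> **Lemma B.2 (Switching time).** For $\beta\in[\beta_0,2\beta_0]$ outside a set of relative measure $O(d^{-1/10})$, there is $\tau\in(t_2,t_3]$ such that the kernel trajectory has the following properties.
>
> (a) Both values of $\sigma$ take noise steps for $1\le t<\tau$. At $\tau$, each takes a noise or texture step, at least one takes a texture step, and both have $G=\Theta(d^{-4/5})$.
>
> (b) For $1\le t\le\tau$ and both $\sigma$, we have $\partial_qM\ge ct/d$ and $\big||G|-|Z|\big|\ge d^{-11/10}$.
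>
> (c) For $1\le t\le\tau$ and $x\in Q$, we have $\hat f_t(x)=zS_t(\|u\|/\sqrt d)+O(t\beta^2)$.

*Proof.* We first compare $g_t^\beta$ with $g_t^0$ for $t\le t_3$. The first term of (A7) depends on $A,A'$ only through $P$. Changing $A=A'=0$ to $A=A'=\beta$ therefore changes both $M$ and $\kappa^{-1}\partial_BM$ by $O(\beta^2/d+\beta^4)=O(\beta^2/d)$.

Consequently, $\delta_t:=\max_\sigma|a^\beta_{\sigma,t}-a_{\sigma,t}|$ satisfies
$$
\delta_1=0,\qquad\delta_{t+1}\le(1+C/d)\delta_t+Ct\beta^2/d^2.
$$
Since $t_3=O(d)$, this gives $\delta_t=O(t\beta^2/d)$.

Now (A2) gives the formula in (c) for $g_t^\beta$. By (A5) and Lemma B.1, $\partial_qM=S_t(1/2)+O(t/d^2)\ge ct/d$. Equations (A5) and (A6) also give
$$
\begin{aligned}
G^0_{\sigma,t}&=a_0D(\tfrac12)+D(B_-)\rho_t+O(t/d^2),\\
G^\beta_{\sigma,t}&=G^0_{\sigma,t}+O(t\beta^2/d),\\
Z^\beta_{\sigma,t}&=-2\sigma\beta G^\beta_{\sigma,t}+\beta^3e_t\,(1+O(\beta)).
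\end{aligned}\tag{B1}
$$
Here $e_t$ is the sum of $\frac\omega2F_{II}\big(\frac54(1+B'^2),1\big)$ over all terms $\omega H_{(q',0,B')}$ of $g_t^0$. It is independent of $\beta$, and $e_t=\Theta(t)$ by Lemma B.1(a). In particular, $\beta^3e_t=\Theta(d^{-4/5})$ for $t_2\le t\le t_3$.

*Excluded amplitudes.* Exclude every $\beta$ for which
$$
|G^0_{\sigma,t}-\beta^3e_t|\le3d^{-11/10}\quad\text{for some }\sigma\text{ and some }t\in(t_2,t_3].
$$
Each pair $(\sigma,t)$ excludes an interval of relative length $O(d^{-11/10}/d^{-4/5})=O(d^{-3/10})$. It excludes nothing unless $\rho_t=O(d^{-4/5})$. By Lemma B.1(c), there are only $O(d^{1/5})$ such times. The total relative measure is thus $O(d^{-1/10})$.

*Definition of $\tau$.* Fix a remaining $\beta$. Let $\tau$ be the first $t\in(t_2,t_3]$ such that $G^0_{\sigma,t}<\beta^3e_t$ for some $\sigma$. It exists because $G^0_{\sigma,t_3}=O(1/d)$. By (B1), the values of $G^0$ at times $\tau-1$ and $\tau$, for both signs $\sigma$, are within $O(1/d)$ of each other. At time $\tau-1$ they are at least $\beta^3e_{\tau-1}$. Hence both values of $G^\beta_{\sigma,\tau}$ are $\Theta(d^{-4/5})$.

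*Type of each step.* For $t\le t_2$, Lemma B.1(b) and (B1) give $G\ge ct/d$ and $|Z|\le G/2$.

For $t_2<t\le\tau$, note that $t\beta^2/d=O(d^{-6/5})$ and $\beta^4e_t=O(d^{-7/5})$. If $G^0_{\sigma,t}>\beta^3e_t$, then $G\ge\beta^3e_t+2d^{-11/10}$, and
$$
G-|Z|\ge(1-2\beta)G-\beta^3e_t(1+O(\beta))\ge d^{-11/10}.
$$
Otherwise, $t=\tau$ and $0<G\le\beta^3e_t-2d^{-11/10}$. Then (B1) gives $Z-|G|\ge d^{-11/10}$.

By induction, $\hat f_t=g^\beta_t$ for $1\le t\le\tau$, and all claims follow. ∎

> **Lemma B.3 (Collapse).** Let $\beta,\tau$ be as in Lemma B.2. For $\tau<t\le T$, both values of $\sigma$ take texture steps, with $\partial_qM\ge c$ and $Z-|G|\ge c\beta$. Let $\Lambda_t$ be $\kappa$ times the total weight of the texture steps before time $t$. Then
> $$
> c\ln\big(1+c\kappa(t-\tau)\big)\le\Lambda_t\le C\ln d,\tag{B2}
> $$
> and, for $x\in Q$,
> $$
> \hat f_t(x)=zS_\tau(\|u\|/\sqrt d)+\Lambda_t\big(c_+U_+^2-c_-U_-^2\big)+O(d^{-1/5}+\Lambda_td^{-1/3}).\tag{B3}
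> $$
> The coefficients $c_\pm$ may depend on $x$ and $t$, and lie in $[c,C]$.

*Proof.* We use induction on $t$. Suppose that all steps strictly between $\tau$ and $t$ were texture steps. Then $\hat f_t-\hat f_\tau$ consists of at most one noise term and texture terms of total weight $\Lambda_t/\kappa$. Equation (B3) follows from (A1), Lemma B.2(c), and $\kappa d\ge d^{1/3}$. It also holds at all times in $[\tau,t]$.

A texture example has $|U_y|=\epsilon-\beta$ and $U_{-y}=0$. Since $S_\tau=O(1)$, its margin at time $k\in[\tau,t)$ lies between $c\Lambda_k-C$ and $C\Lambda_k+C$. Hence, for constants $c_1,C_1>0$,
$$
c\kappa e^{-C_1\Lambda_k}\le\Delta\Lambda_k\le C\kappa e^{-c_1\Lambda_k}.
$$
Thus $e^{C_1\Lambda_k}$ increases by at least $c\kappa$ per step. Since $\Delta\Lambda_k\le1$, the quantity $e^{c_1\Lambda_k}$ increases by at most $C$ per step. This proves (B2). The step $k=\tau$ also gives $\Lambda_t/\kappa\ge c$.

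We now sum (A5) and (A6), using Lemma B.2 and $\beta^2\le1/d$:
$$
\partial_qM\ge c-O(d^{-1/3}\ln d),\qquad |G|=O\Big(d^{-4/5}+\frac{\Lambda_t}{\kappa d}\Big),\qquad Z\ge c\beta\frac{\Lambda_t}\kappa-2\beta|G|.
$$
As $\beta\ge d^{-3/5}$ and $\Lambda_t/\kappa\ge c$, we have $|G|=o(\beta\Lambda_t/\kappa)$. Therefore $Z-|G|\ge c\beta$ for both $\sigma$, which completes the induction. ∎

By Lemmas B.2 and B.3 and $\kappa\ge d^{-2/3}$,
$$
|\partial_j\hat f_t(x)|\ge d^{-3}\quad\text{for all clean }x,\text{ all coordinates }j,\text{ and }1\le t\le T.\tag{B4}
$$

### B.3 Finite Width and Finite Batches

> **Lemma B.4 (Approximation by the kernel trajectory).** Suppose that Assumption 3.2 and (B4) hold. Fix at most $d$ additional points of $Q$. With probability at least $1-1/d$, for all $t\le T$:
>
> (a) $\sup_Q|f_t-\hat f_t|\le d^{-4}$;
>
> (b) $\|\nabla f_t-\nabla\hat f_t\|_\infty\le d^{-4}$ at all clean inputs and at the additional points.
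>
> In particular, the two trajectories have the same FGSM perturbations. If both are trained without perturbations, (a) holds without (B4).

*Proof.* Put $\xi:=d^{-20}$. Let $W_t$ be the hidden weight matrix, with rows $w_{i,t}$, and define
$$
\psi_t(x):=\frac{\phi(W_t\tilde x)}{\sqrt m},\qquad
\chi_{t,j}(x):=\frac1{\sqrt m}\big(\phi'(\langle w_{i,t},\tilde x\rangle)\,w_{ij,t}\big)_{i\le m}.
$$
Then $f_t=\langle\alpha_t,\psi_t\rangle$ and $\partial_jf_t=d^{-1/2}\langle\alpha_t,\chi_{t,j}\rangle$. Any convention $\phi'(0)\in[\gamma,1]$ is allowed.

*Initialization.* Let $\mathcal X$ consist of the clean inputs, their translates by $\{0,\pm\epsilon\}^{d+1}$, an $\ell_\infty$-net of $Q$ with mesh $\xi$, and the additional points. Then $\ln|\mathcal X|=O(d\ln d)$. For $x,x'\in\mathcal X$ and each $j$, consider
$$
\langle\psi_0(x'),\psi_0(x)\rangle,\qquad\langle\psi_0(x'),\chi_{0,j}(x)\rangle,
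$$
$$
\frac1m\sum_iw_{ij,0}\,\phi(\langle w_{i,0},\tilde x\rangle),\qquad
\frac1m\sum_iw_{ij,0}^2\,\mathbf 1\{|\langle w_{i,0},\tilde x\rangle|\le\xi^4\}.
$$
Each is an average of independent variables with bounded subexponential norm. By Bernstein's inequality, it is within $\xi^2$ of its mean except with probability $2e^{-cm\xi^4}$. A union bound covers all of them.

The first two means are $K(x',x)$ and $\sqrt d\,\partial_{x_j}K(x',x)$. The last mean is $O(\xi^2)$, by the Cauchy–Schwarz inequality and $\|\tilde x\|\ge1$. We also have $\|W_0\|_{\rm op}\le2\sqrt m$ except with probability $e^{-cm}$. Hence $\|\chi_{0,j}\|\le2$, and $\psi_0$ is $O(1)$-Lipschitz with respect to $\ell_\infty$. The first and third estimates thus extend to all of $Q$ with error $O(\xi)$. In particular, $\|\psi_0\|^2\le3+O(\xi)$.

*Lazy training.* Since $0<\ell'<1$, one step changes $\alpha$ by at most $\sup_Q\|\psi_t\|$. It changes $W$ by at most $2\|\alpha_t\|/\sqrt m$ in Frobenius norm. By induction, for any training perturbations in the $\epsilon$-box,
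$$
\|\psi_t\|\le2,\qquad\|\alpha_t\|\le2T,\qquad\|W_t-W_0\|_F\le\frac{4T^2}{\sqrt m}\le\frac{\xi^4}2,\qquad\|\psi_t-\psi_0\|\le\xi.\tag{B5}
$$
Only neurons with $|\langle w_{i,0},\tilde x\rangle|\le\xi^4$ can change their activation at $x$. Therefore $\|\chi_{t,j}(x)-\chi_{0,j}(x)\|=O(\xi)$ on $\mathcal X$.

*Readout.* Let $x_k^{\rm adv}$ denote the examples of the kernel trajectory at time $k$, and set
$$
\hat\alpha_t:=\eta\sum_{k<t}\mathbb E_{\mathcal D}\big[\ell'(-y\hat f_k(x_k^{\rm adv}))\,y\,\psi_0(x_k^{\rm adv})\big].
$$
Then $\langle\hat\alpha_t,\psi_0\rangle=\hat f_t+O(T\xi)$ on $Q$, and $d^{-1/2}\langle\hat\alpha_t,\chi_{0,j}\rangle=\partial_j\hat f_t+O(T\xi)$ on $\mathcal X$.

The kernel trajectory is deterministic. Given $W_0$, each integrand above is therefore a fixed vector-valued function of the sample, with norm at most two. By Chebyshev's inequality, its batch average is within $\xi$ of its mean except with probability $4/(b\xi^2)$. We take a union bound over the $T$ steps.

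Let $\Psi_t$ be the gradient step of size $\eta$ on the batch average of $\alpha\mapsto\ell(-y\langle\alpha,\psi_0(x_t^{\rm adv})\rangle)$. This function is convex and has a $1$-Lipschitz gradient. A gradient step of size at most two on such a function is nonexpansive (see, e.g., [7]). The preceding estimates give
$$
\hat\alpha_{t+1}=\Psi_t(\hat\alpha_t)+O(T\xi),\qquad \alpha_{t+1}=\Psi_t(\alpha_t)+O(T\xi),
$$
where the second equation holds whenever the two trajectories have the same perturbations at time $t$.

They do at time zero. If they do at all times before $t$, then $\|\alpha_t-\hat\alpha_t\|=O(T^2\xi)=O(d^{-16})$. This implies (a) and (b) at time $t$. By (B4), the perturbations then agree at time $t$ as well, which completes the induction. ∎

### B.4 Proofs of the Theorems

**Proof of Theorem 3.3.** Lemmas B.2 and B.3 give the claim for the kernel trajectory. Lemma B.4 transfers it to the network. ∎

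**Proof of Theorem 3.4.** Let $1\le t\le\tau$. In the $\epsilon$-box around a clean sample, $\sigma yz\ge1-\epsilon$. Lemmas B.1(a), B.2(c), and B.4 give
$$
\sigma yf_t\ge ct/d-O(t\beta^2)-d^{-4}=\Omega(t/d)
$$
throughout the box. This proves (a).

Let $t\ge\tau+C_0/\kappa$. At a clean sample, $|U_\pm|\le\beta$. By (B2), (B3), and Lemma B.4, $f_t=zS_\tau+o(1)$, where $S_\tau\ge c$. The clean accuracy is therefore $1-p$.

At $x+r_t(x',y')$, Theorem 3.3 gives $|U_{y'}|\ge\epsilon-\beta$ and $|U_{-y'}|\le\beta$. Hence $y'f_t\ge c\Lambda_t-C$. By (B2), this is at least one if $C_0$ is large enough, which proves (1). Taking $(x',y')=(x,y)$ gives FGSM accuracy one. Taking $y'=-y$ gives robust accuracy zero. ∎

**Proof of Theorem 3.5.** Fix a clean sample, and let $x_0$ be a uniform start. Since $\beta=o(d^{-1/2})$ and $v_+\perp v_-$, the vector $\sqrt d\,(U_+,U_-)$ at $x_0$ converges in law to $\mathcal N(0,\epsilon^2I/3)$. For fixed $\nu>0$, consider the event
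$$
|U_{-y}|\ge(1+\nu)|U_y|,\qquad\nu\le\sqrt d\,|U_{-y}|\le1/\nu.\tag{B6}
$$
Its limiting probability tends to $1/2$ as $\nu\to0$.

In (A1) and (A3), the quantities $P,J,U_\pm$ have derivative $O(1/d)$ in each $u_i$. The total weight in $\hat f_t$ is $O(d+\Lambda_t/\kappa)=O(d)$. On (B6), each term has $\Gamma_\pm=F_{II}(P,1)/4+o(1)$. Differentiating and summing therefore gives, coordinatewise,
$$
d\,y\nabla_u\hat f_t(x_0)=\Lambda'\big(U_yv_y-U_{-y}v_{-y}+o(d^{-1/2})\big)+O(\kappa),\qquad\Lambda'\ge c\Lambda_t\ge c.
$$
As $\kappa\le d^{-3/5}$, this vector has sign $-\operatorname{sgn}(U_{-y})v_{-y}$. The starts are independent of training, so we may condition on them and include them among the additional points of Lemma B.4. The gradient of $f_t$ then has the same sign.

The first PGD step, of size $\zeta\ge\epsilon/4$, thus adds $\pm\zeta v_{-y}$ to the background perturbation and clips it to the box. For $Y$ uniform on $[-\epsilon,\epsilon]$, we have $\mathbb E\min(Y+\zeta,\epsilon)\ge7\epsilon/32$. Apply Hoeffding's inequality to each of the two possible signs. With probability $1-o(1)$, the new point has $|U_{-y}|\ge\epsilon/5$ and $U_y=o(1)$.

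By (B3), its margin is at most $C-c\Lambda_t$, which is negative for large $C_0$. Each start therefore succeeds with probability at least $1/2-o(1)$. The events (B6) are independent across starts, and the claim follows. ∎

**Proof of Theorem 3.6.** (a) Without perturbations, every update is a combination of the two functions $H_{(\sigma,\beta,1/2)}$. By (A2),
$$
\hat f_t(x)=z\,\bar a_t\,\Phi(\|u\|/\sqrt d,\tfrac12)+O(t\beta^2),\qquad
\Delta\bar a_t=\frac\eta d\sum_\sigma\frac{\sigma\pi_\sigma}{1+e^{\bar\mu_{\sigma,t}}},
$$
where $\bar a_0=0$ and the clean margins are $\bar\mu_{\sigma,t}=\sigma\bar a_t\Phi(\frac12,\frac12)+o(1)$ for $t\le d^{11/10}$.

Since $p\le1/4$, there is $c_1>0$ such that $\Delta\bar a_t\ge c/d$ whenever $0\le\bar a_t\le c_1$. Also, $|\Delta\bar a_t|\le1/d$ at every step. Hence $\bar a_t\ge c\min(t/d,1)$. For $1\le t\le d^{11/10}$, this dominates both $t\beta^2$ and the error in Lemma B.4. Thus $f_t$ has the sign of $z$ throughout every perturbation box.

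(b) Let $a$ attain $L^*$. Define $\alpha^\circ_i:=2a\sqrt d\,w_{iz,0}/((1+\gamma)\sqrt m)$, where $w_{iz,0}$ is the initial weight on the robust pixel. Gaussian integration by parts gives $\mathbb E[w_z\phi(\langle w,\tilde x\rangle)]=(1+\gamma)z/(2\sqrt d)$. By the initialization estimates in Lemma B.4 and by (B5), $\|\alpha^\circ\|^2=O(d)$ and $\langle\alpha^\circ,\psi_t(x)\rangle=az+o(1)$ uniformly on $Q$.

The function
$$
L_t(\alpha):=\mathbb E_{\mathcal D}\max_{\|r\|_\infty\le\epsilon}\ell\big(-y\langle\alpha,\psi_t(x+r)\rangle\big)
$$
is convex, and $L_t(\alpha^\circ)\le L^*+o(1)$. The batch gradient in $\alpha$ has norm at most two. Since batches are fresh, its conditional mean is a subgradient of $L_t$ at $\alpha_t$. By Chebyshev's inequality, it is within $\xi$ of this mean at every step, except with probability $4T/(b\xi^2)$. Therefore
$$
\|\alpha_{t+1}-\alpha^\circ\|^2\le\|\alpha_t-\alpha^\circ\|^2-2\eta\big(L_t(\alpha_t)-L_t(\alpha^\circ)\big)+4\eta^2+O(T\xi).
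$$
Summing over $t<T=d^2$ gives $T^{-1}\sum_tL_t(\alpha_t)\le L^*+2\eta+o(1)$. A sample that is not robustly classified has robust loss at least $\ln2$, which proves (b). ∎
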